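\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nf}{N_{\mathrm{fun}}}
\newcommand{\Ng}{N_{\mathrm{grad}}}
\DeclareMathOperator{\smax}{smax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Cost of Extrapolation in Stochastic Search\\ with a Nearly Affine State Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex stochastic search with an observable state when the query state lies outside the convex hull of the sampled states, where nonnegative weights fail. Decisions lie in the unit ball of $\R^d$, observed objectives are convex and $1$-Lipschitz, and the state law is fixed, known, bounded and nondegenerate. On the convex hull of its support and the query, the expected objective is assumed to be within $\eta$ of an affine function of the state. For small accuracy $\eps$, every $0<\eta\le\eps^4$ and every $d$, we show that the minimax number of observed functions is, up to constants,
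\[
\frac1{\eps^2}+\frac{d\,\eta^2}{\eps^5\log(1/\eta)}.
\]
Thus an arbitrarily small model error makes the sample size of every method grow linearly in the decision dimension, although an exact model gives a dimension-free rate. If only gradients are observed, the minimax number becomes $\exp\{\Theta(d\eta^2/\eps^4)\}$, provided that $d\eta^2/\eps^4$ exceeds a large multiple of $\log(2d)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In stochastic search with an observable state, a decision $x\in\X\subset\R^d$ is chosen after a state $S$ is seen and before an outcome $Z$ is revealed. For a query state $s$, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X}F(x|s),\qquad F(x|s)=\E[F(x,s,Z)\mid S=s],
\end{equation}
and the data come from other states. Hannah, Powell and Blei \cite{HPB} solve it by weighting past observations. Their kernel and Dirichlet process weights are nonnegative, so a weighted sum of convex objectives is again convex.

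Nonnegative weights cannot follow a trend beyond the data. In the wind commitment example of \cite{HPB}, high winds are already so rare that the kernel method rests on one or two observations. For a wind speed above the whole sampled range, the natural improvement is to fit a linear model in the state and extrapolate, which amounts to allowing negative weights. Such a model is only approximately correct. We ask how far this improvement, or any other, can go when the model has error $\eta$.

Following \cite{HPB}, we distinguish two kinds of feedback.
\begin{itemize}
\item {\bf Function-based optimization:} each observation reveals $S_i$ and the whole function $F(\cdot,S_i,Z_i)$.
\item {\bf Gradient-based optimization:} the method sees $S_i$, chooses $x_i\in\X$, and receives a subgradient of $F(\cdot,S_i,Z_i)$ at $x_i$. To be definite, we take the one of least norm.
\end{itemize}
Let $\Nf$ and $\Ng$ be the least numbers of observations with which some method, possibly randomized, guarantees $\E F(\hat x|s)-\min_\X F(\cdot|s)\le\eps$ on every problem in the class considered. Our class consists of convex $1$-Lipschitz objectives on the unit ball, with a fixed known state law and a query separated from its support; the assumptions are (A3.1)--(A3.4) below. Put
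\[
H=d\eta^2/\eps^4 .
\]
For small $\eps$ and $0<\eta\le\eps^4$, we prove
\begin{equation}\label{eq:summary}
\Nf\asymp\frac1{\eps^2}+\frac{H}{\eps\log(1/\eta)}\quad\text{for all }d,
\qquad
\log\Ng\asymp H\quad\text{if }H\ge C\log(2d).
\end{equation}
The lower bound on $\Nf$ holds with unlimited computation. In contrast, both numbers are of order $\eps^{-2}$ for all $d$ when the query is interior to the convex hull of the sampled states. The two kinds of feedback can also be very far apart. With $\eta=\eps^4$ and $d=\lceil\eps^{-5}\rceil$, order $\eps^{-2}$ functions suffice, while $e^{c/\eps}$ gradients are needed.

The formulas have an informal explanation. A decision must move a distance $\eta/\eps$ toward the optimum before its improvement exceeds the model error. It can be blurred by Gaussian noise of norm $\eps$ at acceptable cost. The relative entropy between the blurred decisions before and after the move is of order $H$, so in effect there are $e^{\Theta(H)}$ moves to compare. A gradient examines few of them. A whole function examines all of them, and in the worst case supplies about $\eps\log(1/\eta)$ units of information about the right one.

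Section \ref{sec:literature} discusses earlier work. Sections \ref{sec:function} and \ref{sec:gradient} give an algorithm and a matching lower bound for each kind of feedback. Both lower bounds use a family of objectives built in Section \ref{sec:hard}. Section \ref{sec:discussion} lists the limitations.

\section{Literature review}\label{sec:literature}
In operations research, \cite{HPB} study convergence when the weighted average is asymptotically exact, and give no rates. Bertsimas and Kallus \cite{BK} extend the approach to other weights. They observe that local linear weights can be negative, and truncate them to keep the problem tractable. Hong, Huang and Li \cite{HHL} show that a class of nonnegative weighting rules cannot fully exploit high-order smoothness in the state. That bound restricts the method, whereas our bound on $\Nf$ does not. Even, Massouli\'e and Scaman \cite{EMS} show that nonnegative averaging of gradients is optimal under pairwise bounds between source and target objectives. Such bounds provide no trend to extrapolate.

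In learning theory, convex Lipschitz problems without a state need $\Theta(\eps^{-2})$ observations in any dimension \cite{NJLS}. Shalev-Shwartz et al.\ \cite{SSSS} and Feldman \cite{Fe} show that sample average approximation can need more. Feldman proves lower bounds of order $d/\eps$ for that method and $d/\eps^2$ for uniform convergence. We borrow his device of taking a maximum over a random subset of nearly orthogonal directions. His examples remain easy for stochastic approximation, while ours are hard for every method. In misspecified linear bandits, model error is amplified by the square root of the number of features \cite{LSW}. Here that number is fixed, and the state may be a scalar.

The closest work concerns approximately convex optimization. Risteski and Li \cite{RL}, following \cite{BLNR,SV}, show that polynomially many value queries can tolerate an error of $\max\{\eps^2/\sqrt d,\eps/d\}$ and no more, up to logarithms. The threshold $H\approx1$ is therefore theirs. Our gradient-based theorem is a version of this phenomenon in which every observed function is exactly convex. Query bounds do not limit a method that sees whole functions. For such a method, the best bound we know from earlier work when $H$ is large is $\tilde O(d/\eps^2)$, by uniform convergence \cite{SSSS,Fe}, and we know of no lower bound beyond $\eps^{-2}$. Our main contribution is to close this gap for $\eta\le\eps^4$.

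Several other tools have precedents. Gaussian smoothing is standard \cite{DBW}, and Catoni and Giulini \cite{CG} combine it with relative entropy to obtain dimension-free estimates. Scoring a candidate by a short move toward it, with noise generated from the method's own distribution, is an idea of Bubeck, Lee and Eldan \cite{BLE}. Confining an informative linear term by a maximum with another convex function appears in the lower bounds of \cite{RL,BJLLS}.

\section{Function-based optimization beyond the observed states}\label{sec:function}
We write $|\cdot|$ for the Euclidean norm and $t$ for a generic state. The assumptions are as follows.

\medskip
{\bf (A3.1)} $\X$ is the closed unit ball of $\R^d$. Each $F(\cdot,t,z)$ is convex and $1$-Lipschitz on $\X$, and $F(x|t)$ is finite.

{\bf (A3.2)} The state space $\St\subset\R^p$ is compact and contains $s$. The pairs $(S_i,Z_i)$ are i.i.d. The law $\nu$ of $S_i$ is known and has a nonsingular covariance matrix.

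{\bf (A3.3)} For each $x\in\X$, the function $t\mapsto F(x|t)$ is within $\eta$ of an affine function, uniformly on $\St$.

{\bf (A3.4)} Some affine function $\lambda$ satisfies $\lambda(s)=0$, $\lambda\ge0$ on $\St$, and $\lambda\ge1$ on the support of $\nu$.
\medskip

Assumption (A3.4) holds if $s$ is outside the convex hull of the support and $\St$ is the convex hull of the support and $s$. An example is $\St=[0,2]$, $s=0$ and $\nu$ uniform on $[1,2]$. Only the lower bounds use it. Methods may depend on $\eps$ and $\eta$. The constants $c$, $C$, $\eps_0$, and those implied by $\asymp$, are positive and depend only on $(\St,\nu,s)$.

\begin{theorem}\label{thm:function}
Suppose that (A3.1)--(A3.4) hold. For all $d\ge1$, $0<\eps\le\eps_0$ and $0<\eta\le\eps^4$,
\[
\Nf\asymp\frac1{\eps^2}+\frac{d\eta^2}{\eps^5\log(1/\eta)}.
\]
\end{theorem}

\subsection{Algorithm for function-based optimization}
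We first remove the state with signed weights. Let $\mu$ and $\Sigma$ be the mean and covariance of $\nu$, and set
\[
w(t)=1+(s-\mu)^T\Sigma^{-1}(t-\mu),\qquad B=\max_{\St}|w|\ge1 .
\]
Then $\E w(S)=1$ and $\E[w(S)S]=s$.

We also extend the objectives beyond the ball. Let $g$ be $1$-Lipschitz on $\X$, put $g_0=g-g(0)$, and define
\[
(\mathsf{T}g)(x)=\rho\,g_0(x/\rho)+2(\rho-1),\qquad\rho=\max\{1,|x|\}.
\]
Regard the right side as a function of $(x,\rho)$ on the convex set $\rho\ge\max\{1,|x|\}$. It is $1$-Lipschitz in $x$, and its slopes in $\rho$ lie in $[0,4]$. Hence $\mathsf Tg$ is $5$-Lipschitz and equals the minimum of this function over $\rho$. If $g$ is convex, the function is jointly convex, and so $\mathsf Tg$ is convex. Define
\[
f_i=\frac{w(S_i)}{5B}\,\mathsf TF(\cdot,S_i,Z_i),\qquad f=\frac1{5B}\,\mathsf TF(\cdot|s).
\]
The $f_i$ are i.i.d.\ and $1$-Lipschitz, but need not be convex. The function $f$ is convex and $1$-Lipschitz. Since $w$ reproduces affine functions and $2(B+1)\le5B$, assumption (A3.3) gives
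\begin{equation}\label{eq:near}
|\E f_i(x)-f(x)|\le\eta\max\{1,|x|\}\qquad(x\in\R^d).
\end{equation}
Optimality gaps on $\X$ for $F(\cdot|s)$ are $5B$ times those for $f$.

The algorithm uses the parameters
\[
\delta=\frac\eta\eps,\qquad K=\Big\lceil\frac{\eps^2}{\delta^2}\Big\rceil,\qquad a=\frac{\log(1/\eta)}{15},\qquad\kappa^2=\frac1{an\eps}.
\]
Let $\mathcal N\subset\X$ be a finite $\eps$-net containing $0$, and let $\xi\sim N(0,I_d)$. For a distribution $\pi$ on $\mathcal N$, write $m(\pi)$ for its mean and $p_\pi$ for the density of $y+\kappa\xi$ with $y\sim\pi$. Set
\[
D(\pi,\pi')=\frac1a\,\mathrm{KL}(p_\pi\|p_{\pi'})+\frac1{2\eps}|m(\pi)-m(\pi')|^2 .
\]
Let $\pi_1$ be the point mass at $0$, and repeat the following steps for $i=1,\dots,n$.

\paragraph{Step 1: Construct the perturbation.} Put $x_i=m(\pi_i)$. Let $U_1,\dots,U_K$ be independent copies of $\tau(y-x_i)$, where $y\sim\pi_i$ and $\tau$ is independent and uniform on $[0,1]$.

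\paragraph{Step 2: Score the candidates.} Holding $f_i$ fixed, define
\[
\ell_i(z)=\delta^{-1}\E_U\,f_i\big(x_i+\delta(z-x_i+U_2+\dots+U_K)\big),\qquad
\bar\ell_i(y)=\E_\xi\,\ell_i(y+\kappa\xi).
\]

\paragraph{Step 3: Update.} Let $\pi_{i+1}$ minimize $\ip{\bar\ell_i}{\pi}+D(\pi,\pi_i)$, where $\ip{\bar\ell_i}{\pi}=\sum_y\pi(y)\bar\ell_i(y)$.

\medskip\noindent The output is $\hat x=n^{-1}\sum_{i=1}^nx_i$. The Euclidean part of $D$ handles the linear part of each score. The entropy handles the remainder, whose variance is made small by the perturbation.

\subsection{Convergence analysis}
\begin{proposition}\label{prop:upper}
Let $f_1,\dots,f_n$ be i.i.d.\ $1$-Lipschitz functions on $\R^d$, and let $f$ be convex and $1$-Lipschitz and satisfy (\ref{eq:near}). If $\eps\le1/2$, $0<\eta\le\eps^3$ and $n\ge\eps^{-2}+d\eta^2/(\eps^5\log(1/\eta))$, then $\E f(\hat x)-\min_\X f\le17\eps$.
\end{proposition}

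\begin{proof}
The hypotheses give
\begin{equation}\label{eq:params}
a\kappa^2=\frac1{n\eps}\le\eps,\qquad\delta^2\kappa^2d\le15\eps^2,\qquad e^{5a}=\eta^{-1/3}\le\frac{\eps^5}{\eta^2}\le\eps K .
\end{equation}
In the two claims below, $f_i$ and $\pi_i$ are fixed.

\medskip
{\bf Claim 1: For some $g$ with $|g|\le1$, the function $\psi(y)=\bar\ell_i(y)-\ip gy$ has variance at most $4/K$ under $\pi_i$.}
The function $\varphi(z)=\delta^{-1}\E_\xi f_i(x_i+\delta z+\delta\kappa\xi)$ is smooth and $1$-Lipschitz. Let $\Gamma=\nabla\varphi(U_1+\dots+U_K)$ and $g=\E\Gamma$. The random vectors $\E[\Gamma\mid U_j]-g$ are projections of $\Gamma$ onto mutually orthogonal subspaces of $L^2$, and they have the same law. Also $\E[\Gamma\mid U_1]=\nabla\bar\ell_i(x_i+U_1)$. By Bessel's inequality,
\[
\E|\nabla\bar\ell_i(x_i+U_1)-g|^2\le1/K .
\]
Now $\psi(y)-\psi(x_i)=\E_\tau\ip{\nabla\bar\ell_i(x_i+\tau(y-x_i))-g}{y-x_i}$ and $|y-x_i|\le2$. Squaring and averaging over $y\sim\pi_i$ proves the claim.

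\medskip
{\bf Claim 2: $\ip{\bar\ell_i}{\pi_i-\pi}-D(\pi,\pi_i)\le5\eps$ for every $\pi$.}
For the linear part,
\[
\ip g{m(\pi_i)-m(\pi)}-\frac1{2\eps}|m(\pi)-m(\pi_i)|^2\le\frac\eps2 .
\]
Let $\tilde\ell(z)=\ell_i(z)-\ip gz$, and let $Y=y+\kappa\xi$ with $y\sim\pi_i$. Since $\ip\psi\pi=\int\tilde\ell\,p_\pi$, the variational formula for relative entropy gives
\begin{equation}\label{eq:dv}
\ip\psi{\pi_i-\pi}-\frac1a\mathrm{KL}(p_\pi\|p_{\pi_i})\le\frac1a\log\E e^{-a(\tilde\ell(Y)-\E\tilde\ell(Y))}.
\end{equation}
The function $\tilde\ell$ is $2$-Lipschitz, so Gaussian concentration gives $\E[e^{-a(\tilde\ell(Y)-\psi(y))}\mid y]\le e^{2a^2\kappa^2}$. Moreover $|\psi-\E\psi|\le4$. Claim 1 and the inequality $e^z\le1+z+z^2e^{|z|}/2$ give $\log\E e^{-a(\psi-\E\psi)}\le2a^2e^{4a}/K$. By (\ref{eq:params}), the right side of (\ref{eq:dv}) is at most $2a\kappa^2+2e^{5a}/K\le4\eps$. This proves the claim.

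\medskip
Choose $y^*\in\mathcal N$ with $f(y^*)\le\min_\X f+\eps$, and let $\pi^*$ be its point mass. The function $D$ is the Bregman divergence of $a^{-1}\int p_\pi\log p_\pi+|m(\pi)|^2/(2\eps)$. This function is continuously differentiable on the closed simplex, because $|\log p_\pi|$ has a quadratic bound that is uniform in $\pi$. The optimality condition in Step 3 therefore gives
\[
\ip{\bar\ell_i}{\pi_{i+1}-\pi^*}\le D(\pi^*,\pi_i)-D(\pi^*,\pi_{i+1})-D(\pi_{i+1},\pi_i).
\]
Add Claim 2 with $\pi=\pi_{i+1}$ and sum over $i$. Since $D(\pi^*,\pi_1)\le1/(2a\kappa^2)+1/(2\eps)\le n\eps$,
\begin{equation}\label{eq:regret}
\frac1n\sum_{i=1}^n\ip{\bar\ell_i}{\pi_i-\pi^*}\le6\eps .
\end{equation}

It remains to relate the scores to $f$. Condition on $f_1,\dots,f_{i-1}$ and put $\zeta=\delta(\kappa\xi+U_2+\dots+U_K)$. Then $\E\zeta=0$ and $\E|\zeta|^2\le15\eps^2+\delta^2(K-1)\le16\eps^2$. Thus $f^\zeta(x)=\E f(x+\zeta)$ is convex and $f\le f^\zeta\le f+4\eps$. By (\ref{eq:near}), the conditional mean of $\bar\ell_i(y)$ is within $(\eta/\delta)(1+4\eps)\le3\eps$ of $\delta^{-1}f^\zeta((1-\delta)x_i+\delta y)$. Convexity gives
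\[
\sum_y\pi_i(y)f^\zeta((1-\delta)x_i+\delta y)\ge f^\zeta(x_i),\qquad
f^\zeta((1-\delta)x_i+\delta y^*)\le(1-\delta)f^\zeta(x_i)+\delta f^\zeta(y^*).
\]
Hence the conditional mean of $\ip{\bar\ell_i}{\pi_i-\pi^*}$ is at least $f(x_i)-f(y^*)-10\eps$. Taking expectations in (\ref{eq:regret}) and using convexity of $f$ completes the proof.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
The lower bound rests on the following construction, which is proved in Section \ref{sec:hard}.

\begin{proposition}\label{prop:hard}
There is an absolute constant $C_0\ge1$ with the following property. Let $0<\alpha\le1/4$, $0<\theta\le\alpha^2/64$, $M\ge2$ and $d\ge C_0\theta^{-2}\log M$. Then there are a set $V$ of size $M$ and $C_0$-Lipschitz functions $W$, $G$ and $(T_u,P_u,Q_u)_{u\in V}$ on $\X$ such that:
\begin{enumerate}
\item[(a)] $W$, $G$, $T_u$, $G+P_u$ and $G+Q_u$ are convex, and $0\le P_u,Q_u\le C_0$;
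\item[(b)] for each $x$, all but at most $8\theta^{-2}$ indices $u$ have $P_u=Q_u=0$ in a neighborhood of $x$;
\item[(c)] $|T_u-W-\alpha(P_u-Q_u)|\le C_0\alpha^2\theta$ on $\X$;
\item[(d)] for each $x$, at most $16$ indices $u$ have $T_u(x)-\min_\X T_u<\alpha/4$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:function}]
For the upper bound, apply Proposition \ref{prop:upper} with $\eps/(85B)$ in place of $\eps$. Its condition on $\eta$ holds once $\eps_0\le(85B)^{-3}$.

For the term $\eps^{-2}$ of the lower bound, let $F(x,t,Z)=Zx^1$, where $x^1$ is the first coordinate and $Z\in\{-1,1\}$ is independent of the state, with mean $4\eps$ or $-4\eps$. The two optimality gaps of any decision sum to $8\eps$. If $n\le c\eps^{-2}$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. One of the expected gaps is then at least $2\eps$.

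For the other term we may assume $H/(\eps\log(1/\eta))\ge\eps^{-2}$, so that $H\ge1/\eps$. Put
\[
\Lambda=\max_\St\lambda,\quad C_1=(\Lambda+2)C_0,\quad\alpha=9C_1\eps,\quad\theta=\frac{\eta}{64\alpha^2},\quad q=\alpha^2\theta^3,\quad M=\lceil64\,q^{-4\Lambda n\alpha}\rceil .
\]
Take $\eps_0$ so small that $\Lambda\alpha\le1/4$. We have $\theta\le\alpha^2/64$, $d\theta^2\asymp H$ and $q\ge(\eta/64)^3$. Thus $\log M\le C(1+n\eps\log(1/\eta))$, and Proposition \ref{prop:hard} applies whenever $n\le cH/(\eps\log(1/\eta))$ and $\eps_0$ is small. We show that no method succeeds with such an $n$.

For each $u\in V$ we define a problem. At a state $t$ with $\lambda(t)\ge1$, the outcome $Z$ is a subset of the $2M$ labeled functions $P_v,Q_v$. First include each of them independently with probability $q$; call these the decoys. Then, independently, plant at most one more: add $P_u$ with probability $\alpha$, or add $Q_u$ with probability $(\lambda(t)-1)\alpha$. Set
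\begin{equation}\label{eq:instance}
C_1F(x,t,Z)=W(x)+\lambda(t)G(x)+\max_{R\in Z}R(x),
\end{equation}
where an empty maximum is $0$. States with $0\le\lambda(t)<1$ are never sampled. At such a state, let the objective be $T_u/C_1$ with probability $1-\lambda(t)$, and otherwise draw it as for $\lambda(t)=1$. In particular $F(\cdot|s)=T_u/C_1$.

\medskip
{\bf Claim 1: Each problem satisfies (A3.1) and (A3.3).}
The right side of (\ref{eq:instance}) is $W+(\lambda(t)-1)G$ plus a maximum of convex functions, by (a). It is $C_1$-Lipschitz. Fix $x$. By (b), the probability that some decoy is nonzero at $x$ is at most $16q\theta^{-2}=16\alpha^2\theta$. So for $\lambda(t)\ge1$, the value $C_1F(x|t)$ is within $16C_0\alpha^2\theta$ of
\[
W(x)+\lambda(t)G(x)+\alpha P_u(x)+(\lambda(t)-1)\alpha Q_u(x).
\]
By (c), it is within $17C_0\alpha^2\theta\le C_1\eta$ of $T_u(x)+\lambda(t)\{G(x)+\alpha Q_u(x)\}$, which is affine in $t$. The same bound follows for $\lambda(t)<1$ by mixing.

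\medskip
{\bf Claim 2: If $u$ is uniform on $V$, every method has $T_u(\hat x)-\min_\X T_u\ge\alpha/4$ with probability at least $1/2$.}
Condition on the states and on which type of planting, if any, occurs at each observation. These are independent of $u$. The number $k$ of plantings is at most $4\Lambda n\alpha$ with probability at least $3/4$, by Markov's inequality. Let $\p_0$ be the law of $(Z_1,\dots,Z_n)$ with decoys only. Forcing one element into a random subset multiplies the probability of any outcome by at most $1/q$. So the conditional law under $u$ is at most $q^{-k}\p_0$. The map (\ref{eq:instance}) from outcomes to observed functions does not involve $u$. By (d), the conditional probability of a gap below $\alpha/4$ is at most
\[
\frac{q^{-k}}M\sum_{u\in V}\p_0\Big\{T_u(\hat x)-\min_\X T_u<\frac\alpha4\Big\}\le\frac{16q^{-k}}M .
\]
This is at most $1/4$ when $k\le4\Lambda n\alpha$, which proves the claim.

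\medskip
Hence some problem has expected gap at least $\alpha/(8C_1)>\eps$.
\end{proof}

The dependence on $d$ is caused by extrapolation. The next statement is standard, and we include it for comparison.

\begin{proposition}\label{prop:inside}
Suppose that (A3.1)--(A3.3) hold and that $s$ is interior to the convex hull of the support of $\nu$. If $\eps\le\eps_0$ and $\eta\le\eps/8$, then $\Nf\asymp\Ng\asymp\eps^{-2}$ for all $d$.
\end{proposition}
\begin{proof}
The function $\beta\mapsto\E e^{\ip\beta{S-s}}$ is coercive. Its minimizer gives bounded positive weights $w(t)\propto e^{\ip\beta t}$ with $\E w(S)=1$ and $\E[w(S)S]=s$. The functions $w(S_i)F(\cdot,S_i,Z_i)$ are convex, and their mean is within $2\eta$ of $F(\cdot|s)$. Averaged projected stochastic subgradient descent minimizes this mean with expected gap $C/\sqrt n$ \cite{NJLS}. The gap for $F(\cdot|s)$ is then at most $C/\sqrt n+4\eta$. The two-point example above gives the lower bound.
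\end{proof}

Theorem \ref{thm:function} also gives a sample-size counterpart of the query bounds in \cite{RL}.

\begin{corollary}
Suppose that we observe i.i.d.\ $1$-Lipschitz functions on the unit ball of $\R^d$, not necessarily convex, whose mean is uniformly within $\eta$ of a convex $1$-Lipschitz function. For small $\eps$ and $0<\eta\le\eps^4$, the minimax sample size for minimizing the mean with expected gap $\eps$ has the order in Theorem \ref{thm:function}, with absolute constants.
\end{corollary}
\begin{proof}
For the upper bound, apply $\mathsf T/5$ and Proposition \ref{prop:upper}. For the lower bound, take $\St=[0,2]$, $s=0$ and $\nu$ uniform on $\{1,2\}$, so that $w(1)=4$ and $w(2)=-2$. The functions $w(S_i)F(\cdot,S_i,Z_i)/4$ are $1$-Lipschitz, with mean within $\eta$ of $F(\cdot|0)/4$. A gap of $\eps$ for this mean gives a gap of at most $8\eps$ in (\ref{eq:problem}), and Theorem \ref{thm:function} applies.
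\end{proof}

\section{Gradient-based optimization beyond the observed states}\label{sec:gradient}
Step 2 above evaluates each observed function at many decisions. With one gradient per observation, the cost becomes exponential in $H$.

\begin{theorem}\label{thm:gradient}
Suppose that (A3.1)--(A3.4) hold, $0<\eps\le\eps_0$ and $0<\eta\le\eps^4$. If $H=d\eta^2/\eps^4\ge C\log(2d)$ for a sufficiently large $C$, then $\log\Ng\asymp H$.
\end{theorem}

\subsection{Algorithm for gradient-based optimization}
We use $f_i$ and $f$ from (\ref{eq:near}). The feedback determines $\nabla f_i$ at almost every chosen point of $\X$. Put $\delta=\eta/\eps$, $\sigma=\eps/\sqrt d$ and $\bar f(x)=\E f_i(x+\sigma\xi)$. Let $\mathcal N$ be an $\eps$-net of the ball of radius $1-2\eps$, contained in that ball, with at most $(3/\eps)^d$ points. Start at $x=0$ and repeat the following steps $J=\lceil\delta^{-1}\log(1/\eps)\rceil$ times.

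\paragraph{Step 1: Estimate all short moves.} Use $\lceil C\eps^{-2}e^{4H}\log(J|\mathcal N|/\eps)\rceil$ new observations. For each, draw a new $\xi$ and query $x+\sigma\xi$. For $y\in\mathcal N$, put $v=\delta(y-x)/\sigma$ and compute
\[
X_y=\ip{\nabla f_i(x+\sigma\xi)}{\delta(y-x)}\int_0^1e^{\tau\ip v\xi-\tau^2|v|^2/2}\,d\tau .
\]
If $x+\sigma\xi\notin\X$, use $0$ instead. Combine these values by the median of means.

\paragraph{Step 2: Move.} Replace $x$ by $(1-\delta)x+\delta y$, where $y$ has the smallest estimate.

\subsection{Convergence analysis and lower bound}
\begin{proof}[Proof of Theorem \ref{thm:gradient}]
We first show that the algorithm has expected gap $C\eps$ when $\eps\le1/4$, $\eta\le\eps^3$ and $H\ge1$. These conditions imply $\eps^{-2}\le d$ and $\delta^{-1}\le d$.

By a Gaussian change of measure, $X_y$ has mean $\bar f(x+\delta(y-x))-\bar f(x)$. Its second moment is at most $4\delta^2e^{4H}$, since $|v|^2\le4H$. The same change of measure shows that using $0$ outside $\X$ changes the mean by at most $2\delta\,\p\{|\xi|^2>4d\}\le2\delta/d\le2\delta\eps$. From $m\ge C\log(1/\beta)$ samples of variance $\varsigma^2$, the median of means has error at most $C\varsigma\sqrt{\log(1/\beta)/m}$ with probability $1-\beta$ \cite{LM}. So with probability at least $1-\eps$, all estimates in all rounds are accurate to $3\delta\eps$.

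The convex function $f^\sigma(x)=\E f(x+\sigma\xi)$ is within $2\eta=2\delta\eps$ of $\bar f$ on $\X$, and within $\eps$ of $f$. Let $y^*$ minimize $f^\sigma$ on $\mathcal N$. On the event above, a move from $x$ to $x'$ satisfies
\[
f^\sigma(x')-f^\sigma(y^*)\le(1-\delta)\{f^\sigma(x)-f^\sigma(y^*)\}+10\delta\eps .
\]
After $J$ rounds the left side is at most $11\eps$. Every point of $\X$ is within $3\eps$ of $\mathcal N$, so the expected gap is at most $C\eps$. The number of observations is at most $(2d)^Ce^{4H}$. Dividing $\eps$ by a constant gives $\log\Ng\le CH$.

For the lower bound, use the problems (\ref{eq:instance}) with the same $\alpha$, $\theta$ and $q$, but with $M=\lfloor\exp(d\theta^2/C_0)\rfloor$. Fix the states, the decoys and the random choices of the method, and run it with no planting. By Proposition \ref{prop:hard}(b), for all but $8n\theta^{-2}$ values of $u$, the functions $P_u$ and $Q_u$ vanish near all $n$ queries. For these $u$, planting changes no answer, and hence does not change the output. By (d), the output has gap below $\alpha/(4C_1)$ for at most $16$ of them. If $8n\theta^{-2}+16\le M/2$, the expected gap for uniform $u$ is therefore at least $\alpha/(8C_1)>\eps$. Since $\log M\asymp H$ and $\theta^{-2}\le Cd$, we obtain $\log\Ng\ge cH-\log(Cd)$. The assumption on $H$ completes the proof.
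\end{proof}

This argument only counts queries. It also applies to a method that asks for values and subgradients of each observed function at many points. In the range of Theorem \ref{thm:gradient}, a function-based method that accesses its data in this way must make $e^{cH}$ calls.

\section{Hard objective functions}\label{sec:hard}
We now prove Proposition \ref{prop:hard}. The target $T_u$ has slope $-\alpha$ in an unknown direction $u$. Property (b) requires us to flatten this slope wherever $x$ has small correlation with $u$. Doing so directly would cost an error $\alpha\theta$, and we need $\alpha^2\theta$. We gain the extra factor in two stages. First, a steep function that does not depend on $u$ confines the part to be flattened to within $2\alpha$ of the convex hull of $\pm V$. Second, we measure correlation with a residual of $x$, which has norm $O(\alpha)$ in that region.

\subsection{The directions}
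If $C_0$ is large, there is a set $V$ of $M$ unit vectors with
\begin{equation}\label{eq:frame}
|\ip uv|\le\theta\quad(u\ne v),\qquad\Big\|\sum_{v\in A}vv^T\Big\|\le4\quad(A\subset V,\ |A|\le5\theta^{-2}).
\end{equation}
The argument is the usual one for restricted isometries \cite{BDDW}. Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-d\theta^2/2}$. For a fixed unit vector $(c_v)_{v\in A}$, the quantity $|\sum c_vv|^2$ is an average of $d$ independent squares of subgaussian variables of variance one. It exceeds $2$ with probability at most $e^{-c'd}$, where $c'$ is absolute. A $1/4$-net of coefficient vectors has at most $9^{|A|}$ points, and $\frac43\sqrt2<2$. So the second property fails with probability at most $(9M)^{5/\theta^2}e^{-c'd}$. The two probabilities sum to less than one.

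For $\gamma\in[\theta,1]$, $R>0$ and $|z|\le R$, the second property gives
\begin{equation}\label{eq:count}
\#\{v\in V:|\ip vz|\ge\gamma R\}\le4/\gamma^2 ,
\end{equation}
because $\lfloor4/\gamma^2\rfloor+1$ such vectors would violate it.

Write $x_v=\ip vx$, let $\mathcal K$ be the convex hull of $\pm V$, and let $r(x)$ be the distance from $x$ to $\mathcal K$. For $\gamma\in[\theta,1]$, define
\[
\phi_\gamma(z)=\operatorname{sign}(z)(|z|-\gamma)_+,\qquad N_\gamma(x)=\sum_{v\in V}(|x_v|-\gamma)_+ .
\]
The function $N_\gamma$ is convex and piecewise linear. On $\X$ its gradient is a signed sum of at most $4/\gamma^2$ elements of $V$, so it is $(4/\gamma)$-Lipschitz by (\ref{eq:frame}). Also $N_\gamma(\pm v)=1-\gamma$ for $v\in V$, so $N_\gamma\le1$ on $\mathcal K$.

\subsection{The residual}
Set
\[
y(x)=x-\sum_{v}\phi_{\alpha^2}(x_v)v,\qquad e_u(x)=\sum_{v\ne u}\ip uv\phi_{\alpha^2}(x_v),\qquad\bar e=\theta N_{\alpha^2}.
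\]
The functions $\bar e\pm e_u$ are convex and nonnegative, term by term. By (\ref{eq:frame}) and (\ref{eq:count}), both $\bar e$ and $e_u$ have Lipschitz constant at most $4\theta/\alpha^2\le1/16$ on $\X$. Therefore
\begin{equation}\label{eq:e}
|e_u|\le\bar e\le\min\{1/16,\ \theta+r/16\}.
\end{equation}
We claim that
\begin{equation}\label{eq:residual}
|y(x)|\le2\alpha+3r(x).
\end{equation}
The Jacobian of $y$ is $I-\sum vv^T$, with the sum over $|x_v|>\alpha^2$. So $y$ is $3$-Lipschitz on $\X$, and it suffices to consider $x\in\mathcal K$. For such $x$ and every $v$,
\[
|\ip v{y(x)}|=|x_v-\phi_{\alpha^2}(x_v)-e_v(x)|\le\alpha^2+\theta\le2\alpha^2 .
\]
Furthermore, $y(x)$ is a linear combination of $V$ whose coefficients have absolute sum at most $1+N_{\alpha^2}(x)\le2$. Hence $|y(x)|^2\le4\alpha^2$, which proves (\ref{eq:residual}).

\subsection{The target functions}
Let $h$ be the convolution of $z\mapsto z_+$ with a fixed smooth symmetric density on $[-1/4,1/4]$. Then $h$ is convex, $0\le h'\le1$, $h(z)\ge z_+$, $h(0)\le1/8$, and $h(z)=0$ for $z\le-1/4$. The smoothed maximum
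\[
\smax(z_1,z_2)=z_2+\alpha h\big((z_1-z_2)/\alpha\big)
\]
is convex, nondecreasing in each argument, and at least $\max\{z_1,z_2\}$. Adding a number to both arguments adds it to the value. Put $b=r+\alpha N_\alpha$, which is convex and $5$-Lipschitz, and define
\begin{align*}
W&=\smax(\alpha,\,b)+\alpha\bar e,\\
T_u&=\smax\big(\alpha(1-x_u+e_u),\ b-\alpha\phi_\alpha(x_u)\big)+\alpha\bar e .
\end{align*}
The function $W$ is convex. So is $b-\alpha\phi_\alpha(x_u)$, because $(|z|-\alpha)_+-\phi_\alpha(z)=2(-z-\alpha)_+$. Moving $\alpha\bar e$ inside both arguments shows that $T_u$ is convex.

At $x=u$ both arguments in the definition of $T_u$ vanish, so $T_u(u)\le\alpha/8+\alpha\theta\le\alpha/4$. For every $x$ we have $T_u(x)\ge\alpha(1-x_u)$. A gap below $\alpha/4$ thus forces $x_u>1/2$, and (\ref{eq:count}) gives property (d).

Put $z_u=x_u-\phi_\alpha(x_u)-e_u$. Direct substitution gives
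\begin{equation}\label{eq:diff}
T_u-W=\alpha\{\Delta_u-\phi_\alpha(x_u)\},\qquad\Delta_u=h(1-b/\alpha-z_u)-h(1-b/\alpha).
\end{equation}
By (\ref{eq:e}), $|z_u|\le1/2$ everywhere, so $\Delta_u=0$ where $b\ge2\alpha$. Where $b\le2\alpha$, (\ref{eq:e}) gives $|z_u|\le2\alpha$.

\subsection{The planted functions}
Fix a smooth compactly supported $\chi:\R^2\to[0,1]$ that equals $1$ on $[-2,2]^2$, and let
\[
\Psi(\zeta,\beta)=-\chi(\zeta,\beta)\,\zeta\int_0^1h'(1-\beta-\alpha\zeta\tau)\,d\tau .
\]
The two observations after (\ref{eq:diff}) show that $\Delta_u=\alpha\Psi(z_u/\alpha,b/\alpha)$ on $\X$. The support of $\Psi$ and its derivatives of order at most two are bounded independently of $\alpha$. Let $\Phi_2$ be a sufficiently large absolute multiple of $(1+\zeta^2+\beta^2)^{1/2}$, whose Hessian is positive definite, and let $\Phi_1=\Phi_2+\Psi$. Then $\Phi_1$ and $\Phi_2$ are convex and $L$-Lipschitz for an absolute constant $L$. For $j=1,2$, put
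\[
A_{j,u}=\alpha\Phi_j(z_u/\alpha,b/\alpha)-\alpha\Phi_j(0,b/\alpha)+L|z_u| .
\]
Then $0\le A_{j,u}\le2L|z_u|$ and $A_{1,u}-A_{2,u}=\Delta_u$. With
\[
\omega=2L\theta(2\alpha+3r),\qquad m_u=(|x_u|-\alpha)_+,\qquad G_j=\alpha\Phi_j(0,b/\alpha)+Lb,
\]
we define
\begin{align*}
P_u&=(A_{1,u}-\omega)_++(2L+1)m_u-\phi_\alpha(x_u),\\
Q_u&=(A_{2,u}-\omega)_++(2L+1)m_u,\\
G&=\omega+G_1+G_2+2L\bar e .
\end{align*}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
We have shown (d) and the convexity of $W$ and $T_u$. The functions $z_u$, $b$, $r$, $\bar e$, $e_u$ and $m_u$ have absolute Lipschitz constants, and the rescaling $\Phi\mapsto\alpha\Phi(\cdot/\alpha)$ preserves Lipschitz constants. So all functions in the statement have absolute Lipschitz constants. The functions $P_u$ and $Q_u$ are nonnegative and vanish at $0$, so they are also bounded by an absolute constant.

\medskip
{\bf Property (a).} The map $(z,b)\mapsto\alpha\Phi_j(z/\alpha,b/\alpha)+L|z|+Lb$ is a supremum of affine maps $c_0+c_1z+c_2b$ with $|c_1|\le2L$ and $c_2\ge0$. As functions of $x$, both $b$ and $m_u+\bar e\pm z_u$ are convex. It follows that $G_j$ and $A_{j,u}+G_j+2L(m_u+\bar e)$ are convex. Since $\omega$ is convex, so are $G$ and
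\[
\max\{A_{j,u},\omega\}+G_j+2L(m_u+\bar e).
\]
For $j=1$, adding the convex function $G_2+m_u-\phi_\alpha(x_u)$ gives $G+P_u$. For $j=2$, adding $G_1+m_u$ gives $G+Q_u$.

\medskip
{\bf Property (b).} By (\ref{eq:count}) and (\ref{eq:residual}), all but at most $8\theta^{-2}$ indices $u$ satisfy
\[
|x_u|<\alpha^2\qquad\text{and}\qquad|\ip u{y(x)}|<\theta(2\alpha+3r(x)).
\]
These strict inequalities persist near $x$. The first gives $m_u=\phi_\alpha(x_u)=0$ and $z_u=\ip u{y(x)}$. The second then gives $A_{j,u}\le2L|z_u|<\omega$. Thus $P_u=Q_u=0$ near $x$.

\medskip
{\bf Property (c).} By (\ref{eq:diff}),
\[
T_u-W-\alpha(P_u-Q_u)=\alpha\big(\min\{A_{1,u},\omega\}-\min\{A_{2,u},\omega\}\big).
\]
Where $b\ge2\alpha$ we have $A_{1,u}=A_{2,u}$, and the right side is zero. Elsewhere $r\le b<2\alpha$, so both minima lie in $[0,16L\theta\alpha]$. The error is at most $16L\alpha^2\theta$.
\end{proof}

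\section{Discussion}\label{sec:discussion}
The weighting approach of \cite{HPB} has a dimension-free implementation for nearly affine models when the query is interior to the hull of the sampled states. Under (A3.4), no method retains this property for any positive model error. For $\eta\le\eps^4$, Theorem \ref{thm:function} gives the exact order of the loss, and Theorem \ref{thm:gradient} shows that observing functions can be exponentially more valuable than observing gradients.

The results have limits. The function-based algorithm establishes a sample size and is not computationally efficient. We have not tracked how the constants depend on the state dimension or on the distance of the query from the data. The lower bounds use the condition $\lambda\ge0$ on $\St$, so they do not cover a model that is also assumed to hold beyond the query. Finally, we have not determined the order of $\Nf$ for $\eps^4<\eta\le\eps$. Monotonicity in $\eta$ still gives a lower bound linear in $d$ there. The formula must change somewhere in that range, because uniform convergence of the signed average gives $\tilde O(d/\eps^2)$ whenever $\eta\le c\eps$.

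\end{document}
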